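# Clustering Items into Many Groups through Bandit Feedback: Which Features to Find and Which to Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a partition of $n$ items into $K$ groups when each query returns one noisy feature of one item. Graf, Thuot and Verzelen treated two groups and asked which features an optimal procedure should look for when there are more. We answer this question for every $K$ and every matrix of group centers, provided $n\ge K^2$. We define an explicit complexity $H$ and give a procedure that knows only $K$ and recovers the partition with probability $1-\delta$ from $H\,\mathrm{polylog}(H)\log(1/\delta)$ queries. It grows decision trees, and tries each feature it discovers at all the leaves. Conversely, for every matrix of centers, order $H/\log H$ queries are needed on the class of instances that are at least as well separated, up to dividing each feature into logarithmically many parts. We also show that the exponent in the condition $n\ge K^2$ cannot be lowered.

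## 1 Introduction

A learner faces $n$ items that fall into $K$ unknown groups. The items of a group have a common vector of $d$ features, called its center. Each query reveals one feature of one item, with noise. The learner chooses the queries adaptively and must return the exact partition. In crowd-sourcing, the items are images and the features are questions put to workers [1].

For two groups, Graf, Thuot and Verzelen [7] find one discriminative feature and use it on every item. If $|\Delta_{(1)}|\ge|\Delta_{(2)}|\ge\cdots$ are the gaps between the two centers, this leads to the trade-off $\min_s (d/s+n)/\Delta_{(s)}^2$. For more groups, they single out a key obstacle to optimality: should one look for a feature for each of the $K(K-1)/2$ pairs, or for a smaller and more informative set?

Three new effects appear when $K$ is large. A feature may separate many pairs at once. The feature worth asking about an item depends on its earlier answers. Finally, the most useful features may be too rare to be worth finding. A pair-by-pair analysis ignores these effects and can lose a factor $K^2$ (Section 5).

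Our **main contributions** are the following.

- We define a complexity $H$, an explicit function of the centers, which reduces to that of [7] when $K=2$. For $n\ge K^2$, the procedure `TreeClustering` attains it up to logarithmic factors (Theorem 3.4).
- For every matrix of centers, we prove a matching lower bound over the class of its *refinements* (Theorem 4.3). One procedure is therefore nearly minimax on all these classes at once, with the right dependence on $K$.
- We identify two limits. No procedure is nearly optimal on every class of permutations of a single matrix (Proposition 4.1). No procedure attains $H$ when $n$ is polynomially smaller than $K^2$ (Proposition 4.5).

**Connection to bandit clustering.** Ariu et al. [1] study $K$ groups with binary answers. They prove asymptotic lower bounds and evaluate an adaptive algorithm numerically. In [12, 13], a query reveals the whole feature vector, so there are no features to select. Like [7, 12], we first find one representative per group.

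**Connection to decision trees and active testing.** With known centers, classifying one item is an active hypothesis test, or a noisy optimal decision tree problem [6, 8, 10]. Here the centers are unknown, and the cost of finding the features of the tree is part of the budget. We measure a split by the fraction of pairs it separates, as in Dasgupta's splitting index [4].

**Other borrowed ideas.** Our random thresholds follow the exponential radii of Bartal [3]. Sharing one successful probe among many subproblems is used in collaborative recommendation [2]. The lower bound uses a swapping argument in the spirit of [11] and a Hellinger change of measure as in [5].

**Organization.** Section 2 defines the model and $H$. Sections 3 and 4 give the upper and lower bounds, Section 5 gives examples, and Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Problem formulation and notation

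Let $M\in\mathbb R^{n\times d}$ hold the features of the items, and let $K\ge2$.

**Assumption 2.1 (Hidden partition).** There are a matrix of centers $\mu\in\mathbb R^{K\times d}$ with distinct rows and a surjective map $g:[n]\to[K]$ such that $M_{ij}=\mu_{g(i)j}$.

At time $t$, the learner uses the past to choose $(I_t,J_t)\in[n]\times[d]$. It receives a fresh sample with mean $M_{I_tJ_t}$.

**Assumption 2.2 (Noise).** Each sample minus its mean is $1$-subGaussian.

The environment is *Gaussian* if the noise is $\mathcal N(0,1)$. The learner knows $K$, but neither $\mu$ nor $g$. It stops after $T$ queries, its *budget*, and succeeds if it returns the partition induced by $g$.

We fix $\theta,\Theta>0$ such that every group has between $\theta n$ and $\Theta n$ items. These numbers are unknown to the learner. Taking $\Theta\ge1$ constrains only the smallest group, as in [7].

We write $\lesssim$ for inequality up to a numerical constant. A number is *dyadic* if it belongs to $\{1,1/2,1/4,\dots\}$.

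**The complexity.** Put
$$\Delta_*^2=\min_{k\ne l}\sum_{j=1}^d\big[(\mu_{kj}-\mu_{lj})^2\wedge1\big].$$
A *cell* is a set $C\subseteq[K]$ of at least two groups. A *configuration* $\mathcal P$ is a nonempty family of disjoint cells. It represents the groups that have not yet been told apart. Set
$$N=N(\mathcal P)=\sum_{C\in\mathcal P}|C|,\qquad n(\mathcal P)=n\min(1,\Theta N).$$
At most $n(\mathcal P)$ items belong to these groups. The fraction of pairs of $C$ that feature $j$ separates by $h$ is
$$\rho_j(C,h)=|C|^{-2}\,\#\{(k,l)\in C^2:\ |\mu_{kj}-\mu_{lj}|\ge h\}.$$
Reading this feature to precision $h$ takes about $h^{-2}$ queries. With an allowance of $\tau$ queries per item, it is worth reading if $h^2\rho_j(C,h)\ge1/\tau$. We therefore define the *yield* of feature $j$ as
$$y_j(\mathcal P,h,\tau)=\sum_{C\in\mathcal P}\frac{|C|}{N}\,\rho_j(C,h)\,\mathbf 1\{h^2\rho_j(C,h)\ge1/\tau\}.$$
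The complexity is $H=H(\mu)=H_1+H_2$, where
$$H_1=\frac{d}{\theta\Delta_*^2},\qquad H_2=\max_{\mathcal P}\ \min_{0<h\le1,\ \tau>0}\left\{n(\mathcal P)\,\tau+\frac{d}{h^2\sum_{j}y_j(\mathcal P,h,\tau)^2}\right\}.\tag{1}$$
The minimum is finite and attained, since $h$ may be restricted to the nonzero values $|\mu_{kj}-\mu_{lj}|\wedge1$, and $\tau$ to the values $1/(h^2\rho_j(C,h))$. All yields vanish when $\tau\le1$, and $\Theta\ge1/K$. Hence
$$n(\mathcal P)\ge nN/K,\qquad H_2\ge n,\qquad H_1\ge1/\theta.\tag{2}$$

## 3 Algorithms

### 3.1 Introduction to the method

We first find one item from each group. We then use these representatives to grow a decision tree, and send the items down the tree as it grows.

The leaves that still contain several groups form a configuration. We test random features on random leaves. When a feature passes a test, we apply it at every leaf where it is worth reading.

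A random query detects feature $j$ at a rate of about $h^2y_j/d$. Once detected, the feature does a fraction of about $y_j$ of the remaining work. This explains the square in (1).

### 3.2 Warm-up: estimating entries

All sampling goes through a routine $\mathtt{Est}(i,j,\eta)$, with $\eta\le1$. Its $r$-th call in a run returns the average of $\lceil2\eta^{-2}\log(200r^2)\rceil$ fresh samples of entry $(i,j)$. We call $\eta^{-2}$ the *cost* of the call.

For the analysis, the *accurate run* is obtained by projecting each output onto $[M_{ij}-\eta,M_{ij}+\eta]$.

**Lemma 3.1.** The real and accurate runs coincide with probability at least $0.98$. If the first calls of a run have total cost $U$, they use $\lesssim U\log(2U)$ queries.

*Proof.* Given the past, call $r$ errs by more than $\eta$ with probability at most $1/(100r^2)$. These probabilities sum to less than $0.02$. Each call costs at least $1$, so there are at most $U$ calls. ∎

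### 3.3 First step: `Representatives`

**Algorithm 1 (`Representatives`).** Let $L_0=\lceil\log(100K^2)\rceil$. For $B=2,4,8,\dots$ and, for each $B$, for $m=1,2,4,\dots,B$:

1. Draw $L_0m$ items uniformly with replacement.
2. For each dyadic $h$ with $h^2\ge m/B$, draw $L_0Bh^2/m$ features uniformly with replacement. Call $\mathtt{Est}(i,j,h/8)$ for every drawn item and each of these features. Mark two items as distinct if their estimates on one of these features differ by at least $3h/4$.
3. Greedily select a maximal set of drawn items that are pairwise marked. If it has $K$ elements, return it.

**Proposition 3.2.** In the accurate run, any returned set contains one item from each group. With probability at least $0.99$, a set is returned at cost $\lesssim H\log^5H$.

We number the groups so that the representative $i_k$ belongs to group $k$.

### 3.4 Second step: `GrowTree`

The centers may fill an interval densely, leaving no safe place for a threshold. We therefore draw the threshold at random and withdraw the items that fall too close to it. Its distribution ensures that a group rarely loses an item, even in a tree of depth $K-1$.

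Set $\ell=\lceil\log_2K\rceil$, $\epsilon=1/(16\ell)$ and $R=81\ell^2$.

**Algorithm 2 (`GrowTree`).** The inputs are the representatives and an integer $B\ge n+K^2$. Let $L=8\lceil\log_2B\rceil$. Start with the single leaf $[K]$, with all items attached to it. Repeat the following round $100\ell^2B$ times, or until all leaves are singletons.

1. Let $\mathcal P$ be the family of non-singleton leaves, $N=N(\mathcal P)$, and $n_{\rm act}$ the number of items attached to them. Set $\tau=B/(n_{\rm act}+KN)$, which is at least $1$.
2. Draw a pair $(h,p)$ of dyadic numbers with $h^2p\ge1/\tau$, with probability proportional to $h^2p$. Independently, draw $j$ uniformly in $[d]$ and $C_0\in\mathcal P$ with probability $|C_0|/N$.
3. *Test.* Draw $L/p$ independent uniform pairs $(k,l)\in C_0^2$. Count those with $|\mathtt{Est}(i_k,j,h/8)-\mathtt{Est}(i_l,j,h/8)|\ge3h/4$. If the count is below $L/2$, end the round.
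4. *Share.* Set $\eta=h/(100R)$. Compute $\hat x_k=\mathtt{Est}(i_k,j,\eta)$ for all $N$ groups of $\mathcal P$.
5. For each $C\in\mathcal P$, let $m_C$ be a median of $(\hat x_k)_{k\in C}$. Put $u_k=s_C(\hat x_k-m_C)$, choosing the sign $s_C\in\{\pm1\}$ to maximize the size of $F_C=\{k\in C:u_k\ge h/8\}$. If $h^2|F_C|/|C|\ge1/(32\tau)$, do the following.
   - *Split.* Draw $V\in[R]$ with $\mathbb P(V=v)\propto(1+\epsilon)^v$, and set $z=10\eta V$. Replace $C$ by the leaves $C^+=\{k\in C:u_k>z\}$ and $C^-=C\setminus C^+$.
   - *Route.* For each item $i$ attached to $C$, compute $u=s_C(\mathtt{Est}(i,j,\eta)-m_C)$. Attach it to $C^+$ if $u>z+2\eta$, and to $C^-$ if $u<z-2\eta$. Otherwise withdraw it from this tree.

At the end, give label $k$ to the items attached to a leaf $\{k\}$.

Write $\kappa=1+K^2/n$.

**Proposition 3.3.** In the accurate run, conditionally on the past, a call to `GrowTree` has these properties.

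1. Every label it gives is correct.
2. Its expected cost is $\lesssim B\log^6B$.
3. If $B\ge8\kappa H_2$, then for each $k$ it labels all of group $k$ with probability at least $3/4$.

### 3.5 Main algorithm

**Algorithm 3 (`TreeClustering`).** One *run* calls `Representatives`. Then, for $B=2^b(n+K^2)$ with $b=0,1,\dots$, it calls `GrowTree` $\ell+2$ times. It returns a partition once every item has been labeled by some tree.

Execute $\lceil4\log(1/\delta)\rceil$ independent runs, giving them one query each in turn. Stop when more than half have returned the same partition, and output it.

**Theorem 3.4.** Let $\delta\in(0,1/e)$. Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, Algorithm 3 returns the correct partition with budget
$$T\lesssim\Big(1+\frac{K^2}{n}\Big)\,H\,\log^8(H)\,\log(1/\delta).$$

The two terms of $H$ have the following meaning.

- **First term.** $H_1$ pays for finding a small group hidden among the items of its closest neighbor.
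- **Second term.** $H_2$ balances classification, which costs $n(\mathcal P)\tau$, against finding enough features to classify that fast. The hardest configuration sets the price.

For $K=2$ there is one configuration, and (1) gives
$$H_2=\min_{s}\frac{2n+4d/s}{\Delta_{(s)}^2\wedge1}.$$
This is the trade-off of [7].

The next corollary gives a simpler bound. A *separating tree with margin $h$* is a binary tree whose leaves are the $K$ groups. Each internal node carries a feature on which every center of its left subtree differs by at least $h$ from every center of its right subtree.

**Corollary 3.5.** Suppose there is a separating tree with margin $h\le1$ and depth $D$ that uses $m$ distinct features. Then Theorem 3.4 applies with
$$H_2\le(4Dn+16md)/h^2.$$

The procedure thus competes with every such tree without knowing it. A feature used at many nodes is paid for only once in the search term.

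## 4 Lower bounds

The lower bound of [7] considers the row and column permutations of one matrix, and its proof takes one center to be zero. With three groups, this benchmark is out of reach. A distant center can act as an index of the features, which helps only a learner who already knows the matrix.

**Proposition 4.1.** Consider Gaussian environments with three groups of three items and $d\ge2$. Let $\mu^{(j)}$ have rows $0$, $e_j/d$ and $(1,2,\dots,d)$, where $e_j$ is the $j$-th basis vector. For each $j$, some procedure succeeds with probability $3/4$ on all permutations of $\mu^{(j)}$ using $\lesssim d^2$ queries. A procedure that does so for every $j$ needs $\gtrsim d^3$ queries.

We therefore use a class that depends on $\mu$ only through its gaps.

**Definition 4.2.** A matrix $\mu'\in\mathbb R^{K\times qd}$ is a *$q$-refinement* of $\mu$ if its features can be partitioned into blocks $Q_1,\dots,Q_d$ of size $q$ such that
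$$\sum_{f\in Q_j}|\mu'_{kf}-\mu'_{lf}|\ \ge\ |\mu_{kj}-\mu_{lj}|\qquad\text{for all }j,k,l.$$
Let $\mathcal E_q(\mu)$ be the class of Gaussian environments with $n$ items, group sizes in $[\theta n,\Theta n]$, and centers that form a $q$-refinement of $\mu$.

For $q=1$, this says that all gaps are at least those of $\mu$, after reordering the features. In general, each question is replaced by $q$ questions that together discriminate at least as well. Refinement increases the complexity by at most a power of $q$ (Appendix D.1):
$$H(\mu')\le4q^4H(\mu).\tag{3}$$

**Theorem 4.3.** Let $\mu$ be any matrix of centers. Assume that $n\ge K^2$, $\theta n\in\mathbb N$, $\theta\le1/(2K)$, $\Theta\ge4/K$ and $q\ge\log_2H+4$. Suppose a procedure succeeds within $t$ queries with probability at least $3/4$ on every environment of $\mathcal E_q(\mu)$. Then
$$t\gtrsim H/\log H.$$
This holds even if the procedure is given $\mu$, $\theta$ and $\Theta$.

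Combining Theorem 4.3 with Theorem 3.4 and (3) gives the characterization.

**Corollary 4.4.** Under these assumptions, let $q=\lceil\log_2H\rceil+4$. The minimax budget $T^*$ for success probability $3/4$ on $\mathcal E_q(\mu)$ satisfies
$$H/\log H\ \lesssim\ T^*\ \lesssim\ H\log^{12}H.$$
Algorithm 3 with $\delta=1/4$ attains the upper bound for all $(\mu,\theta,\Theta)$ simultaneously.

In particular, $H$ is essentially the smallest achievable complexity that is stable under refinement. Suppose some procedure guarantees budget $F(\mu)$ with probability $3/4$ on all instances with these size bounds, and $F(\mu')\lesssim q^aF(\mu)$ for all $q$-refinements. Then Theorem 4.3 gives $H\lesssim F\log^{a+1}H$.

The difficult part of Theorem 4.3 is the bound by $H_2$. We take the hardest configuration and divide each feature into strong parts and a weak remainder. The weak parts cannot classify the items in time. The strong parts are hidden among null features, and the learner finds too few of them to cover most groups.

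Finally, some condition on $n$ is needed in the upper bound.

**Proposition 4.5.** Let $K$ be even and $n$ a multiple of $2K$, with $K^{4/3}\le n\le K^2$. Take $\theta=1/(2K)$ and $\Theta=4/K$. There is a family of Gaussian environments, all with $H\lesssim n\log K$, on which success probability $3/4$ requires $\gtrsim K\sqrt n$ queries.

The ratio is of order $\sqrt{K^2/n}/\log K$. Thus $n\ge K^2$ cannot be relaxed to $n\ge K^{2-\gamma}$ for any $\gamma>0$.

## 5 Examples

Let $K=2^\ell\ge4$. Let $n\ge K^2$ and $d$ be multiples of $2K$, and take $\theta=1/(2K)$, $\Theta=4/K$ and $\xi^2=K/(n+d)$. Note that $2\xi<1$.

Half of the features are equally many copies of the columns of a $K\times K$ Hadamard matrix, multiplied by $\xi$. The other half are zero, except for the $\{0,1\}$-valued features below.

| Model | Binary features | $H$, up to a factor $O(\log K)$ |
|---|---|---|
| Attributes | the $\ell$ bits of the group index | $n+d$ |
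| Taxonomy | for each internal node of the complete binary tree on the groups, the indicator of its left subtree | $n+Kd$ |
| Signatures | the indicator of each group | $K(n+d)$ |

In all three models, any two centers differ by $2\xi$ on $d/4$ features and by $1$ on between $1$ and $2\ell$ features. The pairs therefore look alike, yet the complexities differ by up to a factor of order $K$. Summing the two-group trade-off over all pairs gives $K^2(n+d)$ in each case, up to logarithms.

To verify the table, note that $d\xi^2\le\Delta_*^2\le d\xi^2+2$, so $d\le H_1\le2(n+d)$. The upper bounds follow from Corollary 3.5 with $(D,m)$ equal to $(\ell,\ell)$, $(\ell,K-1)$ and $(K-1,K-1)$.

The first lower bound follows from $H_2\ge n$. For the other two, we use configurations with $N=K$. If $h\le2\xi$, a nonzero yield forces $n\tau\ge n/(4\xi^2)\ge K(n+d)/4$. If $h>2\xi$, only the binary features count.

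- In the taxonomy, let $\mathcal P$ consist of the sibling pairs. Then $\sum_jy_j^2\le1/(2K)$.
- For signatures, let $\mathcal P=\{[K]\}$. A nonzero yield forces $\tau\ge K/2$, and $\sum_jy_j^2\le4/K$.

## 6 Discussion

**Which features to look for.** A separate feature for each pair is unnecessary. It is nearly optimal to build polylogarithmically many trees, each with at most $K-1$ features, and to classify each item using only the features on its path. A feature should be judged by its yield over all unresolved cells.

**Scope of the optimality statement.** The lower bound is a worst case over refinements and over partitions with the given size bounds. We do not know whether it holds with $q=1$. It is stated at fixed confidence, so the factor $\log(1/\delta)$ is among the logarithmic factors that we do not match.

**Few items per group.** For $n<K^2$, Theorem 3.4 loses a factor $K^2/n$. In the range of Proposition 4.5, at least its square root is unavoidable, up to logarithms. The optimal budget in this regime remains open.

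## Appendix A. Analysis of Algorithm 1

*Proof of Proposition 3.2.* At level $h$, the estimates of two items of the same group differ by at most $h/4$. Such items are never marked, which proves the first claim.

Let $B$ be the first power of two with $B\ge8(2+\log_2B)H_1$, so that $B\lesssim H\log H$. Let $m\in[1/\theta,2/\theta)$ be a power of two. By (2), $m\le B$. Put $u=B/m$, so that
$$u\ge4(2+\log_2B)\,d/\Delta_*^2.$$

Fix $k\ne l$, and let $\phi(h)$ be the fraction of features with $|\mu_{kj}-\mu_{lj}|\ge h$. The smallest level used in step 2 has $h^2<4/u$. Summing over the levels used,
$$\frac{\Delta_*^2}{d}\le\frac4u+\sum_h4h^2\phi(h).$$
There are at most $1+\log_2B$ levels, so one of them has $h^2\phi(h)\ge1/u$. At that level, the $L_0uh^2$ drawn features include one with gap at least $h$, except with probability $e^{-L_0}$. Such a feature marks every drawn item of group $k$ as distinct from every drawn item of group $l$.

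Each group is missed by the drawn items with probability at most $e^{-L_0}$. Hence, with probability at least $1-K^2e^{-L_0}\ge0.99$, all groups are drawn and all pairs from different groups are marked. The greedy set then has $K$ elements.

Each triple $(B,m,h)$ costs $64L_0^2B$. The total cost up to this point is $\lesssim L_0^2B\log^2B\lesssim H\log^5H$. ∎

## Appendix B. Analysis of Algorithm 2

We prove Proposition 3.3, working throughout in the accurate run.

### B.1 Basic properties and correctness

Suppose step 4 is reached. A pair with true gap at least $h/2$ has estimated gap at least $h/4$. One of its members is then at distance at least $h/8$ from $m_C$. So at least a fraction $\rho_j(C,h/2)/2$ of $C$ is that far from $m_C$, and at least half of these groups lie on one side. Thus
$$|F_C|/|C|\ge\rho_j(C,h/2)/4.\tag{4}$$
At a split, $0<z\le h/10$ and $m_C$ is a median. Therefore
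$$\emptyset\ne F_C\subseteq C^+,\qquad|C^+|\le|C|/2.\tag{5}$$
In particular, there are at most $K-1$ splits.

Step 3 counts every drawn pair with gap at least $h$, and no pair with gap below $h/2$. Lemma E.1 gives
$$\begin{aligned}\rho_j(C_0,h)\ge p\ &\Longrightarrow\ \mathbb P(\text{pass})\ge1-e^{-L/8}\ge1/2,\\ \rho_j(C_0,h/2)\le p/8\ &\Longrightarrow\ \mathbb P(\text{pass})\le(e/4)^{L/2}\le B^{-2}.\end{aligned}\tag{6}$$

When an item of group $k\in C$ is routed, its value satisfies $|u-u_k|\le2\eta$. It is therefore either withdrawn or attached to the child containing $k$. By induction, every attached item sits at the leaf containing its group. This proves property 1.

### B.2 Bounding the cost

The normalizing constant of $(h,p)$ in step 2 lies in $[1,8/3]$.

*Tests.* A test with parameters $(h,p)$ costs $128L/(h^2p)$ and is drawn with probability at most $h^2p$. There are $\lesssim\log^2B$ such pairs. The expected cost over all rounds is $\lesssim\ell^2B\log^3B$.

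*Sharing.* Since $h^{-2}\le\tau$, one execution of step 4 costs $\lesssim\ell^4N\tau\le\ell^4B/K$.

If a test passes with $\rho_j(C_0,h/2)>p/8$, then (4) gives $h^2|F_{C_0}|/|C_0|\ge h^2p/32\ge1/(32\tau)$, so $C_0$ is split. This happens at most $K-1$ times. By (6), the expected number of other passes is at most $100\ell^2/B\le100$. The expected cost of sharing is thus $\lesssim\ell^4B$.

*Routing.* By the splitting condition and (5), routing one item at $C$ costs $\lesssim\ell^4\tau|C^+|/|C|$. Both children have size at most $|C|(1-|C^+|/|C|)$. Along any path, the ratios $|C^+|/|C|$ therefore sum to at most $\log K$.

Order the routed items by decreasing round of their last routing. Whenever the $r$-th item is routed, the first $r$ items were all attached to non-singleton leaves at the start of that round. Hence $\tau\le B/r$. The total routing cost is
$$\lesssim\ell^5\sum_{r\le n}B/r\lesssim\ell^5B\log B.$$
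Since $\ell\lesssim\log B$, property 2 follows.

### B.3 The tree is completed

Assume $B\ge8\kappa H_2$. Define the potential $\Phi=\sum_{C\in\mathcal P}|C|\log_2|C|$, which is at most $N\ell$. By (5), splitting $C$ decreases $\Phi$ by at least $|C^+|\ge|F_C|$.

Condition on the start of a round, and let $(h_0,\tau_0)$ attain the minimum in (1) for the current $\mathcal P$. Write $y_j=y_j(\mathcal P,h_0,\tau_0)$. By (2), $n_{\rm act}+KN\le\kappa\,n(\mathcal P)$. Hence
$$\tau\ge8\tau_0,\qquad h_0^2\sum_jy_j^2\ge d/H_2.$$

Let $h$ be dyadic with $h\le h_0<2h$. Call $C$ *good for $j$* if $h_0^2\rho_j(C,h_0)\ge1/\tau_0$. For such a cell, take $p$ dyadic with $p\le\rho_j(C,h_0)<2p$. Then
$$h^2p\ge h_0^2\rho_j(C,h_0)/8\ge1/\tau,$$
so $(h,p)$ can be drawn. By (6), the probability of drawing $(h,p,j,C)$ and passing the test is at least
$$\frac38h^2p\cdot\frac1d\cdot\frac{|C|}N\cdot\frac12\ \ge\ \frac{3h_0^2}{128d}\cdot\frac{|C|}N\rho_j(C,h_0).$$
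Summing over good cells, step 4 is reached with $(h,j)$ with probability at least $3h_0^2y_j/(128d)$.

On this event, (4) shows that every cell good for $j$ satisfies
$$|F_C|\ge\frac{|C|\rho_j(C,h_0)}4,\qquad \frac{h^2|F_C|}{|C|}\ge\frac1{16\tau_0}\ge\frac1{32\tau}.$$
All these cells are split, and $\Phi$ decreases by at least $Ny_j/4$. The expected decrease in the round is therefore at least
$$\frac{3Nh_0^2}{512d}\sum_jy_j^2\ \ge\ \frac{\Phi}{171\,\ell H_2}.$$

After $100\ell^2B\ge800\ell^2H_2$ rounds, $\mathbb E\Phi\le K\ell e^{-4\ell}\le1/8$. An incomplete tree has $\Phi\ge2$. So all leaves are singletons with probability at least $7/8$.

### B.4 A group rarely loses an item

Say that a split of a cell containing $k$ *grazes* $k$ if $|u_k-z|\le4\eta$. Items of group $k$ can be withdrawn only at such a split.

Write $\pi_v=\mathbb P(V=v)$. Summing a geometric series gives
$$\pi_v=\pi_1+\epsilon\,\mathbb P(V<v),\qquad\pi_1\le(1+\epsilon)^{-(R-1)}\le2^{-5\ell}\le\frac1{16K}.$$
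Condition on everything preceding the draw of $V$. The possible thresholds are $10\eta$ apart, so at most one value $v$ grazes $k$. Every smaller value puts $k$ in $C^+$. Thus, conditionally,
$$\mathbb P(k\text{ is grazed})\le\frac1{16K}+\epsilon\,\mathbb P(k\in C^+).$$

There are fewer than $K$ splits, and by (5) group $k$ falls in $C^+$ at most $\ell$ times. Summing over splits, $k$ is ever grazed with probability at most $1/16+\epsilon\ell=1/8$. Together with B.3, this proves property 3. ∎

## Appendix C. Analysis of Algorithm 3

*Proof of Theorem 3.4.* Consider one accurate run. Let $B^*$ be the first value $2^b(n+K^2)$ that is at least $8\kappa H_2$. Since $n+K^2=\kappa n\le\kappa H_2$, we have $B^*\le16\kappa H_2$. Also $\log(\kappa H)\lesssim\log H$.

By Proposition 3.3, the $\ell+2$ trees grown with $B^*$ leave some item unlabeled with probability at most $K4^{-\ell-2}\le1/32$. The expected cost of all trees up to then is $\lesssim\kappa H\log^7H$. By Markov's inequality, their cost is of this order with probability at least $0.97$.

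Now apply Proposition 3.2 and Lemma 3.1. With probability at least $1-1/32-0.03-0.01-0.02>0.9$, a real run returns the correct partition within $T_0\lesssim\kappa H\log^8H$ queries.

Let $m=\lceil4\log(1/\delta)\rceil$. By Hoeffding's inequality, more than half of the $m$ runs do so, except with probability $e^{-0.32m}\le\delta$. No wrong partition can then obtain a majority, and the correct one obtains it within $mT_0$ queries. ∎

*Proof of Corollary 3.5.* Fix a cell $C$. Descend the separating tree, always taking a child that contains at least half of the remaining groups of $C$. The groups that leave the path at a given node form a piece of $C$, and the final leaf forms one more piece. Every piece has size at most $|C|/2$.

Two independent uniform elements of $C$ lie in different pieces with probability at least $1/2$. A feature on the path then separates them by $h$. So the values $\rho_j(C,h)$ sum to at least $1/2$ over the at most $D$ features of the path. Those below $1/(4D)$ contribute at most $1/4$.

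Take $\tau=4D/h^2$. For any $\mathcal P$, the yields of the $m$ features of the tree sum to at least $1/4$. By Cauchy–Schwarz, $\sum_jy_j^2\ge1/(16m)$. Substituting in (1) proves the claim. ∎

## Appendix D. Proof of the lower bounds

### D.1 Proof of (3)

Primes denote quantities computed from $\mu'$. By Cauchy–Schwarz,
$$\sum_{f\in Q_j}\big[(\mu'_{kf}-\mu'_{lf})^2\wedge1\big]\ge q^{-1}\big[(\mu_{kj}-\mu_{lj})^2\wedge1\big].$$
Hence $H_1'\le q^2H_1$.

A pair separated by $h$ on feature $j$ is separated by $h/q$ on some $f\in Q_j$. Thus $\sum_{f\in Q_j}\rho'_f(C,h/q)\ge\rho_j(C,h)$. The terms that are at least $\rho_j(C,h)/(2q)$ sum to at least $\rho_j(C,h)/2$. If $h^2\rho_j(C,h)\ge1/\tau$, each of them satisfies $(h/q)^2\rho'_f(C,h/q)\ge1/(2q^3\tau)$. Therefore
$$\sum_{f\in Q_j}y'_f(\mathcal P,h/q,2q^3\tau)\ge y_j(\mathcal P,h,\tau)/2.$$
It follows that $\sum_f(y_f')^2\ge\sum_jy_j^2/(4q)$, and so $H_2'\le4q^4H_2$. ∎

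### D.2 Two general lemmas

By truncating and padding, we may assume that the procedure makes exactly $t$ queries on any mean matrix. Let $\mathcal F_s$ be generated by its random seed and its first $s$ observations. Query $s+1$ is $\mathcal F_s$-measurable.

For $W\in[0,1]^{n\times d}$, write $W[s]=\sum_{r\le s}W_{I_rJ_r}$. Set $\beta=1/50$. The *stopping time of* a family of such matrices is the first $s\in\{0,\dots,t-1\}$ at which $W[s+1]\ge\beta$ for one of them, or $t$ if there is none. At this time $\sigma$, each of them has $W[\sigma]<\beta$.

**Lemma D.1.** Consider a prior on Gaussian environments under which no partition has probability above $1/2$. Suppose a fixed matrix $M^0$ satisfies $\mathbb E[(M_{ij}-M^0_{ij})^2\wedge1]\le v$ for all $i,j$. Then the success probability is at most $0.6+50vt$.

*Proof.* Fix $M$. Let $W=(M-M^0)^2\wedge1$ entrywise, and let $\sigma$ be its stopping time. Success is contained in the event $\{\sigma<t\}\cup\{\sigma=t,\text{ the output is the partition of }M\}$, which belongs to $\mathcal F_\sigma$. By Lemma E.2,
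$$\mathbb P_M(\text{success})\le\mathbb P_{M^0}(W[t]\ge\beta)+\mathbb P_{M^0}(\text{the output is the partition of }M)+0.1.$$
Average over $M$. The first term is at most $vt/\beta$ by Markov's inequality, and the second is at most $1/2$. ∎

For the main lemma, let $\mu'$ be a matrix of centers, and let $\mathcal P'$ be a configuration with union $U$. Divide the features into *strong* ones, *weak* ones, and $d_0\ge1$ *null* ones, which are identically zero. For strong $f$, put
$$w_{kf}=(\mu'_{kf})^2\wedge1,\qquad S_f=\{k:\mu'_{kf}\ne0\}.$$

Define a prior as follows. The features are permuted uniformly at random. Independently, $n'\ge1$ *free* items receive independent uniform labels in $U$. The other items have fixed labels, which cover every group. Let $n'_k$ count the free items with label $k$, and put $\omega=\mathbb E[\max_kn'_k]/n'$.

**Lemma D.2.** Suppose that:

1. for every $C\in\mathcal P'$ and weak $f$, there is $c_{Cf}$ with $|C|^{-1}\sum_{k\in C}[(\mu'_{kf}-c_{Cf})^2\wedge1]\le\lambda$;
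2. for every $k$, $\sum_{f\text{ strong}}|S_f|\,w_{kf}\le\Lambda$.

Then, with Gaussian noise, the success probability under this prior is at most
$$0.65+1000\,t\Big(\frac\lambda{n'}+\frac{\omega\Lambda}{d_0}\Big).$$

*Proof.* Let $T_{if}$ count the queries to item $i$ at the position occupied by feature $f$, and let $T_i=\sum_fT_{if}$. Define
$$E_f=\sum_iT_{if}\,w_{g(i)f}\quad(f\text{ strong}),\qquad D_i=\sum_{f\text{ strong}}T_{if}\,w_{g(i)f}.$$

**Step 1: a strong feature is hard to tell from a null one.** For $f$ strong and $f_0$ null, we claim that
$$\mathbb E[E_f\wedge\beta\mid g]\le6\,\mathbb E\Big[\sum_iT_{if_0}\,w_{g(i)f}\ \Big|\ g\Big].\tag{7}$$

Condition on $g$ and on the positions of all other features. Two positions remain; call them $1$ and $2$. For $a\in\{1,2\}$, let $\mathbb P_a$ be the law with $f$ at position $a$. These two cases are equally likely. Let $\mathbb P_0$ be the law with both columns equal to zero.

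Let $W_a$ have entries $w_{g(i)f}$ in column $a$ and zeros elsewhere. Let $\sigma$ be the stopping time of $\{W_1,W_2\}$, and put
$$Z_a=W_a[(\sigma+1)\wedge t]\wedge\beta,\qquad z_a=\mathbb E_0Z_a.$$
Each $Z_a$ is $\mathcal F_\sigma$-measurable, and $\mathbb E_0W_a[\sigma]\le z_a$. Lemma E.2 gives
$$\mathbb E_aZ_a\le(2+\beta)z_a,\qquad z_2\le2\mathbb E_1Z_2+\beta z_1,\qquad z_1\le2\mathbb E_2Z_1+\beta z_2.$$
With $X=\mathbb E_1Z_2+\mathbb E_2Z_1$, we get $z_1+z_2\le2X/(1-\beta)$. Hence $\mathbb E_1Z_1+\mathbb E_2Z_2\le5X$.

If $\sigma<t$, one of $Z_1,Z_2$ equals $\beta$. If $\sigma=t$, then $Z_a=W_a[t]\wedge\beta$. In both cases $W_a[t]\wedge\beta\le Z_1+Z_2$. Therefore
$$\mathbb E_1\big[W_1[t]\wedge\beta\big]+\mathbb E_2\big[W_2[t]\wedge\beta\big]\le6X\le6\big(\mathbb E_1W_2[t]+\mathbb E_2W_1[t]\big).$$
Averaging over the positions of the other features proves (7).

**Step 2: few items are reached by strong features.** Average (7) over the null features, multiply by $|S_f|$, and sum over strong $f$. Condition 2 gives
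$$\sum_f|S_f|\,\mathbb E[E_f\wedge\beta\mid g]\le\frac6{d_0}\sum_i\mathbb E[T_i\mid g]\sum_f|S_f|\,w_{g(i)f}\le\frac{6t\Lambda}{d_0}.$$
Since $D_i\le\sum_{f:\,g(i)\in S_f}E_f$, we have
$$\beta\,\mathbf 1\{D_i\ge\beta\}\le\sum_{f:\,g(i)\in S_f}(E_f\wedge\beta).$$
At most $|S_f|\max_kn'_k$ free items have a label in $S_f$, and this bound depends only on $g$. Thus
$$\frac1{n'}\sum_{i\text{ free}}\mathbb P(D_i\ge\beta)\le\frac{300\,t\,\omega\Lambda}{d_0}.\tag{8}$$

**Step 3: the other items cannot be classified.** Designate one fixed item in each group. Let $\hat g(i)$ be the smallest $k$ whose designated item is in the same output block as $i$, or $0$ if there is none. Success implies $\hat g(i)=g(i)$. Put $t_0=20t/n'$.

Fix a free item $i$. Condition on the permutation, on the other labels, and on the cell $C$ containing $g(i)$. Then $g(i)$ is uniform on $C$. Let $\mathbb P_k$ be the law when $g(i)=k$. Let $\mathbb P_0$ be the law when row $i$ equals $c_{Cf}$ on each weak feature $f$ and zero elsewhere.

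Write the truncated squared difference of these two mean matrices as $W^{\rm s}_k+W^{\rm w}_k$, its parts on the strong and the weak features. Let $\sigma_k$ be the stopping time of these two matrices. Under $\mathbb P_k$ we have $D_i=W_k^{\rm s}[t]$.

The event $G_k=\{\hat g(i)=k,\ W^{\rm s}_k[t]<\beta,\ T_i\le t_0\}$ is contained in the union of two events of $\mathcal F_{\sigma_k}$:

- $\sigma_k=t$ and $\hat g(i)=k$;
- $\sigma_k<t$, $W^{\rm w}_k[\sigma_k+1]\ge\beta$, and at most $t_0$ of the first $\sigma_k+1$ queries concern $i$.

Let $Y_k$ be the sum of the entries of $W^{\rm w}_k$ over the first $\lfloor t_0\rfloor\wedge T_i$ queries to $i$. The second event implies $Y_k\ge\beta$. Since $(W^{\rm s}_k+W^{\rm w}_k)[\sigma_k]<2\beta$, Lemma E.2 applied to the union gives
$$\mathbb P_k(G_k)\le\mathbb P_0(\hat g(i)=k)+\mathbb P_0(Y_k\ge\beta)+0.1.$$

By condition 1, $|C|^{-1}\sum_{k\in C}Y_k\le\lambda t_0$ for every query sequence. Average over $k\in C$, use $|C|\ge2$, and remove the conditioning:
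$$\mathbb P(\hat g(i)=g(i))\le0.6+50\lambda t_0+\mathbb P(D_i\ge\beta)+\mathbb P(T_i>t_0).$$
At most $n'/20$ items have $T_i>t_0$. Averaging over the free items and using (8) completes the proof. ∎

### D.3 Proof of Theorem 4.3

We show that $t\gtrsim H_1$ and that $t\gtrsim H_2/\log H$.

**First term.** Let $k,l$ attain the minimum defining $\Delta_*^2$. Let $\Gamma$ be twice the largest gap between two centers on any feature.

Divide the items into $K-1$ fixed blocks, as evenly as possible. Each has at least $\lfloor n/(K-1)\rfloor\ge2\theta n$ items and at most $4n/K\le\Theta n$. Let $M^0$ equal $b\Gamma$ on the first $d$ features of block $b$, and zero on the other $(q-1)d$ features.

Choose a uniform block, and a uniform subset of $\theta n$ of its items. Add to the first $d$ features of these items one uniformly permuted copy of the vector $(\mu_{lj}-\mu_{kj})_j$. Label the subset $l$, the rest of its block $k$, and the other blocks by the remaining groups.

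The pair $(k,l)$ keeps its gaps. Every other pair has gaps at least $\Gamma/2$ on the first $d$ features. So the environment belongs to $\mathcal E_q(\mu)$.

No partition has probability above $1/2$, and each item is in the subset with probability at most $2\theta$. Lemma D.1 applies with $v=2\theta\Delta_*^2/d$, and gives $t\gtrsim H_1$.

**Second term.** Let $\mathcal P$ attain the maximum in (1), and set $\tau=H_2/(2n(\mathcal P))$. Then
$$h^2\sum_jy_j(\mathcal P,h,\tau)^2\le2d/H_2\qquad\text{for all }h\in(0,1].\tag{9}$$

*Strong and weak entries.* For $C\in\mathcal P$, let $c_{Cj}$ be a median of $(\mu_{kj})_{k\in C}$. Put $x_{kj}=\mu_{kj}-c_{Cj}$ for $k\in C$. If $|x_{kj}|\ge h$, feature $j$ separates $k$ by $h$ from at least half of $C$. Hence
$$\#\{k\in C:|x_{kj}|\ge h\}\le2|C|\,\rho_j(C,h).\tag{10}$$

Let $A=\lceil\frac12\log_2H\rceil$ and $h_a=2^{-a}$ for $0\le a\le A$. Then $h_A^2\le1/H\le1/\tau$. An entry has *level* $0$ if $|x_{kj}|\ge1$, and level $a\in[A]$ if $h_a\le|x_{kj}|<2h_a$. An entry of level $a$ satisfies $x_{kj}^2\wedge1\le4h_a^2$.

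Call an entry *strong* if it has a level $a$ and $h_a^2\rho_j(C,h_a)\ge1/\tau$. Call it *weak* otherwise. By (10),
$$\frac1{|C|}\sum_{k\in C:\ (k,j)\text{ weak}}(x_{kj}^2\wedge1)\le\frac{1+8(A+1)}\tau\le\frac{9(A+1)}\tau.\tag{11}$$

Let $S_{ja}$ be the set of groups with a strong entry of level $a$ on feature $j$. By (10), $|S_{ja}|\le2N\,y_j(\mathcal P,h_a,\tau)$.

*Removing the groups that reveal features too easily.* Put
$$\Lambda_k=\sum_{(j,a):\,k\in S_{ja}}4h_a^2\,|S_{ja}|,\qquad\Lambda=\frac{128(A+1)Nd}{H_2}.$$
By (9),
$$\sum_k\Lambda_k=\sum_{j,a}4h_a^2|S_{ja}|^2\le\frac{32(A+1)N^2d}{H_2}=\frac{N\Lambda}4.$$
Remove from the cells the at most $N/4$ groups with $\Lambda_k>\Lambda$. Then remove every cell that has lost at least half of its groups. At most $N/2$ groups are removed in total.

Each remaining cell keeps more than half of its groups, hence at least two. These cells form a configuration $\mathcal P'$ whose union $U$ satisfies $|U|\ge N/2$.

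*The refinement.* Replace feature $j$ by the following $q$ features.

- For each $a$, a strong feature equal to $x_{kj}$ on $S_{ja}\cap U$ and zero elsewhere.
- One weak feature, equal to column $j$ of $\mu$ minus these strong features.
- Null features, of which there are $q-A-2\ge1$.

They sum to column $j$ of $\mu$, so they define a $q$-refinement $\mu'$. On a cell of $\mathcal P'$ obtained from $C$, the weak feature equals $c_{Cj}+x_{kj}\mathbf 1\{(k,j)\text{ weak}\}$. By (11), condition 1 of Lemma D.2 holds with $\lambda=18(A+1)/\tau$. Condition 2 holds with $\Lambda$, and $d_0\ge d$.

*The labels.* Take $n'=\lceil n(\mathcal P)/32\rceil\le n/2$ free items. Spread the others over the $K$ groups as evenly as possible. Each group receives between $\theta n$ and $2n/K\le\Theta n/2$ fixed items. The binomial moment generating function gives
$$\mathbb E\exp(\max_kn'_k)\le K\exp\big((e-1)n'/|U|\big).\tag{12}$$
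By (2) and $n\ge K^2$, we have $n'/|U|\ge K/32$. Jensen's inequality and (12) then give $\omega\le34/|U|\le68/N$.

If $\Theta\ge1$, the upper size constraint always holds. Otherwise $K\ge5$ and $\Theta n\ge4K$, so
$$n'/|U|\le\Theta n/16+1\le\Theta n/8.$$
By (12), $\mathbb P(\max_kn'_k>\Theta n/2)\le Ke^{-1.14K}\le0.02$. In either case, the environment belongs to $\mathcal E_q(\mu)$ with probability at least $0.98$.

*Conclusion.* The success probability under the prior is at least $0.73$. Since $n'\tau\ge H_2/64$, Lemma D.2 gives
$$0.08\le1000\,t\Big(\frac\lambda{n'}+\frac{\omega\Lambda}d\Big)\lesssim\frac{(A+1)\,t}{H_2}.$$
Thus $t\gtrsim H_2/\log H$. ∎

### D.4 Proof of Proposition 4.1

Given $j$, estimate all entries to within $1/4$, using $\lesssim d\log d$ queries. The column whose largest estimate is closest to $j$ is feature $j$. Estimate its nine entries to within $1/(10d)$, using $\lesssim d^2$ queries. They take the values $0$, $1/d$ and $j$, which reveals the partition. Suitable constants make all estimates valid with probability $3/4$.

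For the lower bound, fix the third group. Divide the other six items uniformly into two groups of three, and draw $j$ uniformly. Let $M^0$ agree with $M$ on the third group and vanish elsewhere. Lemma D.1 applies with $v=d^{-3}$. ∎

### D.5 Proof of Proposition 4.5

Let $m=2n/K$, which is a multiple of $4$. Put $s=\lfloor\sqrt n\rfloor$ and $d=2s+1$. Since $n\ge K^{4/3}$, we have $m^2\ge s$.

Consider a two-group problem on $m$ items. One center is zero. The other has one strong entry equal to $1$, $s$ weak entries equal to $m^{-1/2}$, and $s$ null entries. Use the prior of Lemma D.2 with $m/4$ fixed items per group and $m/2$ free items. Its conditions hold with $\lambda=1/m$, $\Lambda=1$ and $\omega\le1$. Success probability $0.7$ therefore requires $\gtrsim\min(m^2,s)=s$ queries.

Stack $K/2$ independent copies of this problem, adding $2b$ to all entries of copy $b$. The group sizes lie in $[n/(2K),\,3n/(2K)]$. Centers from different copies differ by at least $1$ on every feature. Thus $\Delta_*^2\ge s/m$ and $H_1\le12n$.

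A separating tree with margin $1$ and depth $\lceil\log_2K\rceil$ finds the copy by binary search, then reads its strong feature. It uses at most $d$ features. Corollary 3.5 gives $H_2\lesssim n\log K+d^2\lesssim n\log K$.

Suppose a procedure succeeds with probability $3/4$ using $t$ queries. Under the prior, some copy receives at most $2t/K$ queries in expectation. Simulate the other copies, and abort if this one would receive more than $40t/K$ queries. By Markov's inequality, this solves the two-group problem with probability at least $0.7$. Hence $t\gtrsim Ks\gtrsim K\sqrt n$. ∎

## Appendix E. Technical results

**Lemma E.1 (Chernoff bounds).** If $X$ is binomial with mean $m$, then $\mathbb P(X\le m/2)\le e^{-m/8}$. For $a>m$, $\mathbb P(X\ge a)\le(em/a)^a$.

**Lemma E.2 (Stopped change of measure).** Let $P,Q$ be the laws of a procedure under Gaussian environments with means $M,M'$. Put $W=(M-M')^2\wedge1$ entrywise. Let $\sigma\le t$ be a stopping time with $W[\sigma]<1$ always, and let $\gamma=\mathbb E_PW[\sigma]$. For $G\in\mathcal F_\sigma$ and $\mathcal F_\sigma$-measurable $Z\in[0,\beta]$,
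$$|P(G)-Q(G)|\le\sqrt\gamma/2,\qquad\mathbb E_QZ\le2\mathbb E_PZ+\beta\gamma,\qquad\mathbb E_PZ\le2\mathbb E_QZ+\beta\gamma.$$

*Proof.* No entry with $|M_{ij}-M'_{ij}|\ge1$ is queried up to time $\sigma$. The divergence decomposition at a stopping time [9, Lemma 15.1 and Exercise 15.7] therefore gives
$$\mathrm{KL}(P|_{\mathcal F_\sigma},Q|_{\mathcal F_\sigma})=\tfrac12\,\mathbb E_P\sum_{r\le\sigma}(M_{I_rJ_r}-M'_{I_rJ_r})^2=\gamma/2.$$
The first claim is Pinsker's inequality.

Let $\varphi,\psi$ be densities of the two restricted laws. Then $\int(\sqrt\varphi-\sqrt\psi)^2\le\mathrm{KL}=\gamma/2$. Multiply the inequality $\psi\le2\varphi+2(\sqrt\varphi-\sqrt\psi)^2$ by $Z$ and integrate to get the second claim. Exchanging $\varphi$ and $\psi$ in this inequality gives the third. ∎
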